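\documentclass[reqno]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbf p}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}

\title[Mean square determinants and free convolutions]{A sharp lower bound for mean square determinants by the logarithmic potential of the free additive convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A,B$ be real symmetric $N\times N$ matrices with spectral distributions $\mu,\nu$, let $V$ be Haar orthogonal, and let $U_{\mu\boxplus\nu}$ be the logarithmic potential of the free additive convolution. We prove that $\E\det(z-VAV^T-B)^2\ge\exp(2NU_{\mu\boxplus\nu}(z))$ for every $N$ and every real $z$, including points of the support. The constant one is optimal. The same inequality holds for a GOE or real Wishart matrix plus a deterministic matrix. In the Haar model the left side is at most $8\pi(N+1)^3$ times the right side, and an example shows that the exponent $3$ is optimal. For Haar unitary $V$ the corresponding factors are $2/e$ and $8\pi(N+1)^2$, and the exponent $2$ is optimal.
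{\bf MSC:} 46L54, 60B20, 31A10, 26C10.
\end{abstract}
\maketitle

\section{Introduction}

In this work we study how closely the logarithmic potential of a free additive convolution describes the determinant of a sum of random matrices of fixed size. For a compactly supported probability measure $\mu$ on $\R$, write
\[
U_\mu(z):=\int\log|z-\lambda|\,\mu(d\lambda)\in[-\infty,\infty),
\qquad
G_\mu(z):=\int\frac{\mu(d\lambda)}{\lambda-z}
\]
for its logarithmic potential and Stieltjes transform. Let $\mu_A$ denote the empirical spectral distribution of a Hermitian matrix $A$.

Belius, Concetti and Genovese \cite{BCG25} found a variational formula for $U_{\mu\boxplus\nu}(z)$ at real $z$ to the left of the support of $\mu\boxplus\nu$. Their motivation is the Kac-Rice method, in which a random determinant is replaced by $\exp(NU_{\mu\boxplus\nu}(z))$. This replacement is usually justified only up to a factor $e^{o(N)}$, and under regularity assumptions. We show that for the second moment in the real symmetric case, one direction holds with no error and no assumptions, on the whole real line. For Haar-rotated matrices we also find the exact order of the largest error in the other direction.

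\subsection{Lower bound for the semicircle and Marchenko-Pastur laws}

Let $B$ be any real symmetric $N\times N$ matrix. Let $J$ be a GOE matrix with $\E J_{ij}^2=1+\delta_{ij}$, let $\beta>0$, and let $\mu_{{\rm sc},\beta}$ be the semicircle law on $[-2\beta,2\beta]$. In this setting the lower bound is
\begin{equation}\label{eq:sc}
\E\det\Big(z-\frac{\beta}{\sqrt N}J-B\Big)^2\ \ge\ \exp\big(2NU_{\mu_{{\rm sc},\beta}\boxplus\mu_B}(z)\big)
\qquad\forall N\ge1,\ z\in\R.
\end{equation}
Let $W$ be an $N\times d$ matrix of independent real standard Gaussians, and let $\mu_{{\rm MP},\beta}$ be the Marchenko-Pastur law with $R$-transform $\beta/(1-t)$. Then
\begin{equation}\label{eq:MP}
\E\det\Big(z-\frac1NWW^T-B\Big)^2\ \ge\ \exp\big(2NU_{\mu_{{\rm MP},d/N}\boxplus\mu_B}(z)\big)
\qquad\forall N,d\ge1,\ z\in\R.
\end{equation}

Earlier comparisons for the matrix in \eqref{eq:sc} concern the first absolute moment and are asymptotic. An upper bound is used in \cite{FMM}. The two-sided estimate \cite[Theorem 1.2]{BCG24} assumes $\|B\|\le N^{1-\delta}$ and has the error factor $\exp(O(N^{1-\min(\delta,1/60)}))$.

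\subsection{General lower bound}

We consider two settings. In the \emph{real case}, $A,B$ are real symmetric, $V$ is Haar orthogonal, and $c:=2$. In the \emph{complex case}, $A,B$ are Hermitian, $V$ is Haar unitary, and $c:=1$. Put
\[
\kappa_N:=1\ \text{ in the real case},\qquad
\kappa_N:=2\,(1+1/N)^{-N}>2/e\ \text{ in the complex case}.
\]
When all three matrices have size $N$, let
\[
D(z):=\det(z-VAV^*-B).
\]

\begin{theorem}\label{thm:lower}
In both cases the following holds for all $N\ge1$ and $z\in\R$.
\begin{enumerate}[label=\alph*)]
\item If $A,B$ have size $N$, then
\begin{equation}\label{eq:lower}
\E D(z)^2\ \ge\ \kappa_N\exp\big(2NU_{\mu_A\boxplus\mu_B}(z)\big).
\end{equation}
\item More generally, let $B$ have size $N$, and let $A,V$ have size $L=\ell N$ for an integer $\ell\ge1$. Let $M_N$ be the upper left $N\times N$ corner of $VAV^*$, and $\mu:=(\mu_{A/\ell})^{\boxplus\ell}$. Then
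\[
\E\det(z-M_N-B)^2\ \ge\ \kappa_L\exp\big(2NU_{\mu\boxplus\mu_B}(z)\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
a) In the real case the constant is optimal for every $N,A,B$, because the ratio of the two sides of \eqref{eq:lower} tends to one as $z\to\infty$. Equality holds for all $z$ if $A$ is scalar. We do not know whether $\kappa_N$ can be replaced by one in the complex case, or whether \eqref{eq:lower} extends to $\E|D(z)|^2$ at non-real $z$.

b) Outside the convex hull of the support of $\mu_A\boxplus\mu_B$, and so in the range of the formula of \cite{BCG25}, one even has $|\E D(z)|\ge\exp(NU_{\mu_A\boxplus\mu_B}(z))$. This follows by integrating the $R$-transform inequality of Marcus, Spielman and Srivastava \cite[Theorem 1.12]{MSS}. The new content of \eqref{eq:lower} lies inside the convex hull. There $\E D$ has its zeros, and no such bound on $|\E D|$ is possible. The entropic transport formula of Arizmendi and Johnston for $U_{\mu\boxplus\nu}$ likewise does not extend to all real $z$, see \cite[Section 2.5]{AJ}.
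\end{remark}

\subsubsection{Overview of the proof of Theorem \ref{thm:lower}}

The argument is modelled on Gurvits's proof of the van der Waerden permanent inequality \cite{Gur}. We insert the eigenvalues of $z-B$ into the determinant one at a time, keeping a variable $u$ in the $n$ positions not yet filled. This gives random polynomials $\p_n(u)$. Up to a M\"obius change of variables, their two-point functions $F_n(u,v)=\E\,\p_n(u)\p_n(v)$ satisfy $F_{n-1}=T_nF_n$, where
\begin{equation}\label{eq:T}
T_n:=\frac1{n(n+c)}\Big(\partial_u\partial_v+\frac{c}{u-v}\,(\partial_v-\partial_u)\Big).
\end{equation}
The key observation is that $T_n$ preserves the absence of zeros in $\{\Im u>0>\Im v\}$ (Lemma \ref{lem:stable}). In the real case this leads to
\begin{equation}\label{eq:revCauchy}
(T_nF)(u,\bar u)\ \ge\ \epsilon_n^2\,\inf_{r>0}\frac1{r^2}\max_{|w|=r}F(u+w,\bar u+\bar w),
\qquad \epsilon_n:=\frac{(n-1)^{n-1}}{n^n}
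\end{equation}
(Lemma \ref{lem:step}), which is a reverse Cauchy estimate.

We then repeat every eigenvalue $m$ times and run the same procedure for the \emph{first} moment. Each step becomes an $m$-th derivative. As $m\to\infty$, the ordinary Cauchy estimate bounds it from above with the same constant $\epsilon_n$. So the second moment of the original model dominates the first moment of the enlarged one, whose zeros converge to $\mu_A\boxplus\mu_B$. Comparison with large lifts is familiar from lower bounds for permanents, see \cite{Csi}.

\subsection{Upper bound and extremal example}

The next two results show how large the ratio in \eqref{eq:lower} can be.

\begin{theorem}\label{thm:upper}
In both cases, for all $N\ge1$, all $A,B$ of size $N$ and all $z\in\R$,
\[
\E D(z)^2\ \le\ 8\pi\,(N+1)^{1+c}\exp\big(2NU_{\mu_A\boxplus\mu_B}(z)\big).
\]
\end{theorem}

\begin{proposition}\label{prop:example}
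Let $N=2n$ and $A=B=\diag(I_n,-I_n)$. Then $U_{\mu_A\boxplus\mu_B}(0)=0$, and for each real $k>0$
\[
\E|D(0)|^k\asymp N^{\,k/2+ck(k-1)/2},
\]
with constants depending only on $k$. In particular:
\begin{enumerate}[label=\alph*)]
\item The exponent $1+c$ in Theorem \ref{thm:upper} cannot be lowered.
\item In the real case, if $0<k<1/2$, then $\E|D(z)|^k$ is not bounded below by $\exp(kNU_{\mu_A\boxplus\mu_B}(z))$ times a positive constant independent of $N$.
\end{enumerate}
\end{proposition}

For $k\ge2$ the bound in b) holds with constant one, by Theorem \ref{thm:lower} and Jensen's inequality. We leave the range $1/2\le k<2$ open.

\subsubsection{Overview of the proof of Theorem \ref{thm:upper}}

Let $p,q$ be the characteristic polynomials of $A$ and $z-B$. Then $\E D(z)^2$ is an $SL_2$-invariant bilinear function of $p\otimes p$ and $q\otimes q$. Diagonalizing it bounds $\E D(z)^2$ by $(N+1)^c$ times the squared Bombieri norms of $p$ and $q$. For a real-rooted polynomial, the squared norm exceeds a weighted supremum by a factor of order at most $\sqrt N$. Finally, subordination provides affine coordinates in which the product of the two suprema is controlled by the potential.

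\subsection{Additional result on the absolute value of the determinant}

The Kac-Rice formula involves $\E|D(z)|$. Combining Theorem \ref{thm:lower} with a bound on the fourth moment determines this quantity up to a power of $N$.

\begin{theorem}\label{thm:abs}
In both cases, for all $N\ge1$, all $A,B$ of size $N$ and all $z\in\R$,
\[
\tfrac12(N+1)^{-14}\,e^{NU_{\mu_A\boxplus\mu_B}(z)}\ \le\ \E|D(z)|\ \le\ 6(N+1)^{3/2}\,e^{NU_{\mu_A\boxplus\mu_B}(z)}.
\]
\end{theorem}

Ben Arous, Bourgade and McKenna \cite[Corollary 1.11]{BBM} identify the limit of $N^{-1}\log\E|D(z)|$ under regularity assumptions on the spectra. Theorem \ref{thm:abs} gives the uniform error $O(N^{-1}\log N)$ wherever the potential is finite. By Proposition \ref{prop:example} with $k=1$ this order is optimal. We do not claim that the exponents $14$ and $3/2$ are.

\subsection{Examples}

We now derive \eqref{eq:sc} and \eqref{eq:MP} from Theorem \ref{thm:lower} b), and prove Proposition \ref{prop:example}. We use the weak continuity of $\boxplus$ and Lemma \ref{lem:limit} below, which allows one to pass to limits in these inequalities.

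\begin{proof}[Proof of \eqref{eq:MP}]
Take $L=\ell N\ge d$ and $A=\ell\diag(I_d,0)$. Then $M_N=\frac1NW_\ell W_\ell^T$, where $W_\ell$ is $\sqrt L$ times the upper left $N\times d$ corner of $V$. As $\ell\to\infty$, all joint moments of the entries of $W_\ell$ converge to those of $W$. With $\beta=d/N$ we have $\mu_{A/\ell}=(1-\frac\beta\ell)\delta_0+\frac\beta\ell\delta_1$. Thus $(\mu_{A/\ell})^{\boxplus\ell}\to\mu_{{\rm MP},\beta}$ by the free Poisson limit theorem. Now apply Theorem \ref{thm:lower} b) and Lemma \ref{lem:limit}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sc}]
Since $z$ and $B$ are arbitrary, \eqref{eq:MP} remains true when the map $x\mapsto\beta\sqrt{N/d}\,(x-d/N)$ is applied to both $\frac1NWW^T$ and $\mu_{{\rm MP},d/N}$. As $d\to\infty$ the resulting matrix converges in moments to $\beta J/\sqrt N$, and the resulting measure converges to $\mu_{{\rm sc},\beta}$. Apply Lemma \ref{lem:limit} again.
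\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Here $\mu_A\boxplus\mu_B$ is the arcsine law on $[-2,2]$, whose potential vanishes on that interval. Split $V$ into $n\times n$ blocks $V_{ij}$. Since $VA+AV=2\diag(V_{11},-V_{22})$ and $|\det V_{11}|=|\det V_{22}|$, we have $|D(0)|=4^n|\det V_{11}|^2$. By Wilks's classical formula (see \cite{Rou}), $|\det V_{11}|^2$ is distributed as a product of independent ${\rm Beta}(j/c,n/c)$ variables, $j=1,\dots,n$. Hence
\[
\E|D(0)|^k=4^{nk}\prod_{j=1}^n\frac{\Gamma(\frac jc+k)\,\Gamma(\frac{j+n}c)}{\Gamma(\frac jc)\,\Gamma(\frac{j+n}c+k)}.
\]
For $x\ge1/2$ we have $\Gamma(x+k)/\Gamma(x)=x^k\exp(\frac{k(k-1)}{2x}+O(x^{-2}))$. So the right side is of order $\big(4^n/\binom{2n}n\big)^k\,n^{ck(k-1)/2}$, and $4^n/\binom{2n}{n}\asymp\sqrt n$. For $k=2$ the resulting exponent is $1+c$, and for $c=2$ it is $k(k-\frac12)$. This gives a) and b).
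\end{proof}

\subsection{Organization of the paper}

Section \ref{sec:prelim} collects the facts about free convolution that we use and derives the recursion for $F_n$. Theorems \ref{thm:lower}, \ref{thm:upper} and \ref{thm:abs} are proved in Sections \ref{sec:lower}, \ref{sec:upper} and \ref{sec:abs} respectively.

\section{Preliminaries on free convolution and characteristic polynomials}\label{sec:prelim}

\subsection{Finite free convolution}\label{sec:ffc}

We use the following published results.
\begin{enumerate}[label=(F\arabic*)]
\item In both cases $\E D$ equals the finite free convolution $p\boxplus_Nq$ of the characteristic polynomials of $A$ and $B$. This operation is bilinear and preserves real-rootedness \cite{MSS}.
\item Let $p_m,q_m$ be monic and real-rooted of degree $d_m\to\infty$, with uniformly bounded roots. If their root distributions converge to $\mu$ and $\nu$, then that of $p_m\boxplus_{d_m}q_m$ converges to $\mu\boxplus\nu$ \cite{AP}.
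\item If $p_m$ is as in (F2) and $\ell$ divides $d_m$, then the root distribution of its derivative of order $(1-1/\ell)d_m$ converges to $\tilde\mu^{\boxplus\ell}$, where $\tilde\mu$ is the image of $\mu$ under $x\mapsto x/\ell$ \cite{HK,AGP}.
\end{enumerate}

Potentials at real points are not continuous under weak convergence. The next lemma is a sufficient substitute.

\begin{lemma}\label{lem:limit}
Let $\rho_j,\rho$ be compactly supported probability measures on $\R$ with $\rho_j\to\rho$ weakly. Let $Q_j$ be real polynomials of degree at most $2N$ converging coefficientwise to $Q$. If $e^{2NU_{\rho_j}}\le Q_j$ on $\R$ for all $j$, then $e^{2NU_\rho}\le Q$ on $\R$.
\end{lemma}

\begin{proof}
Fix $z\in\R$ and $\delta,\eta>0$, and put $\tilde Q(x):=Q(x)+\delta(1+x^2)^N\ge\delta$. For large $j$ we have $Q_j\le\tilde Q$ on $\R$. If $\xi$ is a standard Cauchy variable, then $\E\log|z+\eta\xi-\lambda|=\log|z+i\eta-\lambda|$ for real $\lambda$. Hence $2NU_{\rho_j}(z+i\eta)\le\E\log\tilde Q(z+\eta\xi)$. The function $\lambda\mapsto\log|z+i\eta-\lambda|$ is continuous and bounded below, so
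\[
2NU_\rho(z)\le2NU_\rho(z+i\eta)\le\liminf_j2NU_{\rho_j}(z+i\eta)\le\E\log\tilde Q(z+\eta\xi).
\]
Let $\eta\downarrow0$, using dominated convergence, and then $\delta\downarrow0$.
\end{proof}

\subsection{Subordination}

Let $\mu_1,\mu_2$ be compactly supported, let $\C^+$ be the open upper half-plane, and put $G:=G_{\mu_1\boxplus\mu_2}$. By the subordination theorem (see \cite{BB}) there are analytic maps $\omega_1,\omega_2:\C^+\to\C^+$ such that $\omega_j(iy)/(iy)\to1$ as $y\to\infty$, and
\begin{equation}\label{eq:sub}
G_{\mu_1}(\omega_1(\zeta))=G_{\mu_2}(\omega_2(\zeta))=G(\zeta),\qquad\omega_1(\zeta)+\omega_2(\zeta)+\frac1{G(\zeta)}=\zeta.
\end{equation}
We record two consequences, omitting the argument $\zeta$. The first is the well-known identity (cf.\ \cite[(1.16)]{AJ})
\begin{equation}\label{eq:Usub}
U_{\mu_1\boxplus\mu_2}(\zeta)=U_{\mu_1}(\omega_1)+U_{\mu_2}(\omega_2)+\log|G|.
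\end{equation}
Indeed, by \eqref{eq:sub} both sides are real parts of primitives of $-G$, and both equal $\log y+o(1)$ at $\zeta=iy$. The second is
\begin{equation}\label{eq:var}
\int\frac{\mu_j(d\lambda)}{|\lambda-\omega_j|^2}=\frac{\Im G}{\Im\omega_j}\le\frac{|G|^2}{\theta_j},
\qquad\text{where}\quad\theta_j:=\frac{\Im\omega_j}{\Im\omega_1+\Im\omega_2}.
\end{equation}
It holds because $\Im G/|G|^2=\Im(\omega_1+\omega_2-\zeta)$. Note that $\theta_1+\theta_2=1$.

\subsection{Inserting one eigenvalue at a time}\label{sec:rec}

Let $1\le N\le L$, let $A,V$ have size $L$, and let $M_n$ be the upper left $n\times n$ corner of $M:=VAV^*$. Fix $b_1,\dots,b_N\in\R$, and set $b_n:=\infty$ for $n>N$. Define
\[
\p_n(u):=\begin{cases}
\det(u-M_n)&\text{ for }N\le n\le L,\\
\det\big(\diag(uI_n,b_{n+1},\dots,b_N)-M_N\big)&\text{ for }0\le n\le N,
\end{cases}
\]
and $F_n(u,v):=\E\,\p_n(u)\p_n(v)$. Each $\p_n$ has real coefficients and lies in the space $\mathcal P_n$ of polynomials of degree at most $n$. For $f\in\mathcal P_n$ let
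\[
(\Theta_bf)(u):=u^nf(b-1/u)\quad\text{for }b\in\R,\qquad\Theta_\infty f:=f.
\]
The exponent $n$ is always the index of the space in which we view $f$. On $\mathcal P_n\otimes\mathcal P_n$ we let $\Theta_b$ act in both variables.

\begin{lemma}\label{lem:rec}
For $1\le n\le L$ and $b=b_n$, with $T_n$ as in \eqref{eq:T},
\[
\Theta_b\,\E\p_{n-1}=\frac1n(\Theta_b\,\E\p_n)'\qquad\text{and}\qquad\Theta_bF_{n-1}=T_n\Theta_bF_n.
\]
\end{lemma}

\begin{proof}
All terms are polynomial in $b_1,\dots,b_N$, so we may assume that each $b_j>\|A\|$. Conjugating $M$ by $\diag(V',I)$, for an independent Haar matrix $V'$ of size $n$, changes neither the law of $M$ nor $\p_n$.

Suppose first that $n\le N$. Taking the Schur complement of the last $N-n$ rows and columns gives a scalar $\Delta$ and a Hermitian $n\times n$ matrix $S$ with
\[
\p_n(u)=\Delta\det(u-S),\qquad\p_{n-1}(u)=\Delta\det\big(u-S+(b-u)e_ne_n^*\big).
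\]
The conjugation replaces $S$ by $V'SV'^*$. Let $s_i$ be the eigenvalues of $S$. Then $\p_{n-1}$ has the law of $\Delta\sum_iw_i(b-s_i)\prod_{j\ne i}(u-s_j)$, where the $w_i$ are the squared moduli of the coordinates of an independent uniform unit vector. With $h_i(u):=(b-s_i)u-1$ this reads
\begin{equation}\label{eq:onestep}
\Theta_b\p_n=\Delta\prod_ih_i,\qquad\Theta_b\p_{n-1}\overset{d}{=}(\Theta_b\p_n)\sum_iw_i\frac{h_i'}{h_i}.
\end{equation}
For $n>N$, Cramer's rule gives \eqref{eq:onestep} with $\Delta=1$, $S=M_n$ and $h_i(u)=u-s_i$.

Both claims follow from \eqref{eq:onestep}, since
\[
\E w_i=\frac1n,\qquad\E w_iw_j=\frac{1+c\,\delta_{ij}}{n(n+c)},\qquad
\frac{(h_i')^2}{h_i(u)h_i(v)}=\frac1{u-v}\Big(\frac{h_i'}{h_i(v)}-\frac{h_i'}{h_i(u)}\Big).\qedhere
\]
\end{proof}

\section{Lower bound for the second moment (Proof of Theorem \ref{thm:lower})}\label{sec:lower}

A polynomial is \emph{stable} if it vanishes identically or has no zero with all variables in $\C^+$. We call $F(u,v)$ \emph{split-stable} if $F(u,-v)$ is stable.

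\begin{lemma}\label{lem:stable}
If $F$ is symmetric and split-stable, then so is $T_nF$. Consequently all the $F_n$ of Section \ref{sec:rec} are split-stable.
\end{lemma}

\begin{proof}
We use the lemma of Lieb and Sokal \cite{LS}: if $f+sg$ is stable, where $f,g$ do not depend on the variable $s$, then $f-\partial_ug$ is stable for any other variable $u$. To recall why, suppose that $g\not\equiv0$. Then $g$ is stable by Hurwitz's theorem, and both $f/g$ and $-\partial_ug/g$ have non-negative imaginary part when all variables are in $\C^+$. By the open mapping theorem their sum has no zero there or vanishes identically.

Let $\tilde F(u,v):=F(u,-v)$. The polynomial
\[
(ys_1s_2-cs_1-cs_2)\,\tilde F(u,v)=s_1s_2\Big(y-\frac c{s_1}-\frac c{s_2}\Big)\tilde F(u,v)
\]
is stable in $(y,s_1,s_2,u,v)$. Replace $s_1$ by $-\partial_u$ and then $s_2$ by $-\partial_v$. This shows that $y\,\partial_u\partial_v\tilde F+c(\partial_u+\partial_v)\tilde F$ is stable. Setting $y=u+v$ preserves stability and gives $-n(n+c)(u+v)\,(T_nF)(u,-v)$. So $T_nF$ is split-stable, and it is clearly symmetric.

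The second claim follows from Lemma \ref{lem:rec} by downward induction. Indeed $F_L(u,v)=\det(u-A)\det(v-A)$ is split-stable, and $u\mapsto b-1/u$ is a bijection of each open half-plane.
\end{proof}

In the next two lemmas, $F(u,v)=\E\,\p(u)\p(v)$ for a random $\p\in\mathcal P_n$ with bounded real coefficients, and we assume that $F$ is split-stable. We write $f(u):=F(u,\bar u)=\E|\p(u)|^2$. The first lemma is an instance of G\aa rding's concavity theorem for hyperbolic polynomials \cite{Gar}, for which we give a direct proof.

\begin{lemma}\label{lem:tangent}
Assume that $F\not\equiv0$ and $u\notin\R$. Put $g:=\partial_uF(u,\bar u)/(nf(u))$ and $s:=(\bar g-g)/(u-\bar u)\in\R$. Then $s\ge|g|^2$, and
\[
f(u+w)\le f(u)\big(1+2\Re(gw)+s|w|^2\big)^n\qquad\forall w\in\C.
\]
\end{lemma}

\begin{proof}
For $\tau\in\C$ let $u_\tau,v_\tau$ be the roots of the monic quadratic
\[
x\mapsto(1-\tau)(x-u)(x-\bar u)+\tau(x-u-w)(x-\bar u-\bar w).
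\]
Since $F$ is a polynomial of total degree at most $n$ in $u+v$ and $uv$, the function $\phi(\tau):=F(u_\tau,v_\tau)$ is a polynomial of degree at most $n$. It satisfies $\phi(0)=f(u)>0$ and $\phi(1)=f(u+w)$.

A real root $x$ of the quadratic satisfies $\tau\,(|x-u|^2-|x-u-w|^2)=|x-u|^2>0$, which forces $\tau\in(-\infty,0)\cup[1,\infty)$. The complement of this set in $\C$ is connected and contains $0$. On that complement there is therefore one root in each open half-plane, so $\phi(\tau)\ne0$. It follows that
\[
\phi(\tau)=f(u)\prod_{i=1}^n(1+t_i\tau)\qquad\text{with real }t_i\ge-1.
\]
At $\tau=0$ the roots $u$ and $\bar u$ move with velocities $w-|w|^2/(u-\bar u)$ and $\bar w+|w|^2/(u-\bar u)$. Also $\partial_vF(u,\bar u)=nf(u)\bar g$. Hence
\[
\frac1n\sum_it_i=\frac{\phi'(0)}{nf(u)}=2\Re(gw)+s|w|^2.
\]
The AM-GM inequality now bounds $\phi(1)$ as claimed. The last display is at least $-1$ for every $w$, which gives $s\ge|g|^2$.
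\end{proof}

We can now prove the reverse Cauchy estimate. Recall $\epsilon_n$ from \eqref{eq:revCauchy}.

\begin{lemma}\label{lem:step}
For $n\ge2$ and $u\notin\R$,
\[
(T_nF)(u,\bar u)\ \ge\ \frac{\kappa_n}{\kappa_{n-1}}\,\epsilon_n^2\,\inf_{r>0}\frac1{r^2}\max_{|w|=r}f(u+w).
\]
\end{lemma}

\begin{proof}
We may assume that $F\not\equiv0$, and normalize $f(u)=1$. By the Cauchy-Schwarz inequality,
\[
\partial_u\partial_vF(u,\bar u)=\E|\p'(u)|^2\ge\big|\E\,\p'(u)\overline{\p(u)}\big|^2=n^2|g|^2.
\]
Therefore
\begin{equation}\label{eq:TFlower}
(T_nF)(u,\bar u)\ge\frac{n|g|^2+cs}{n+c}.
\end{equation}
For $\alpha>0$ and $\gamma\ge0$ one has $\inf_r(\alpha+\gamma r^2)^n/r^2=\alpha^{n-1}\gamma/\epsilon_n$. Combine this with Lemma \ref{lem:tangent} and the bound $2|g|r\le\theta+|g|^2r^2/\theta$. We obtain, for every $\theta>0$,
\begin{equation}\label{eq:infupper}
\epsilon_n^2\inf_{r>0}\frac1{r^2}\max_{|w|=r}f(u+w)\le\epsilon_n(1+\theta)^{n-1}\Big(s+\frac{|g|^2}\theta\Big).
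\end{equation}

In the real case take $\theta=1/(n-1)$. Since $s\ge|g|^2$ and $n\ge2$, the right side of \eqref{eq:infupper} is
\[
|g|^2+\frac{s-|g|^2}n\le|g|^2+\frac{2(s-|g|^2)}{n+2}=\frac{n|g|^2+2s}{n+2}.
\]
In the complex case take $\theta=1/n$. The right side of \eqref{eq:infupper} is then
\[
\frac{(1+\frac1n)^n}{(1+\frac1{n-1})^{n-1}}\cdot\frac{n|g|^2+s}{n+1}=\frac{\kappa_{n-1}}{\kappa_n}\cdot\frac{n|g|^2+s}{n+1}.
\]
In both cases \eqref{eq:TFlower} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Part a) is the case $\ell=1$ of part b), so we prove b). The law of $M_N$ is invariant under conjugation, so we may assume that $z-B=\diag(b_1,\dots,b_N)$. Define $F_n$ as in Section \ref{sec:rec}. Then
\[
F_1(b_1,b_1)=\E\det(z-M_N-B)^2=:Q(z).
\]

Fix $m\ge1$. Carry out the construction of Section \ref{sec:rec} a second time, with $(Lm,Nm,A\otimes I_m)$ in place of $(L,N,A)$, and with each $b_j$ repeated $m$ times in a row. Let $P_n\in\mathcal P_{nm}$ be the expectation of the resulting random polynomial of index $nm$. Applying Lemma \ref{lem:rec} $m$ times gives
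\begin{equation}\label{eq:Prec}
\Theta_{b_n}P_{n-1}=\frac{((n-1)m)!}{(nm)!}\,\frac{d^m}{du^m}\,\Theta_{b_n}P_n.
\end{equation}
We claim that for $1\le n\le L$ and all $u\in\C$,
\begin{equation}\label{eq:claim}
|P_n(u)|^{2/m}\le C_nF_n(u,\bar u),\qquad\text{where}\quad
C_n:=\frac{\kappa_n}{\kappa_L}\prod_{k=n+1}^L\epsilon_k^{-2}\binom{km}m^{-2/m}.
\end{equation}
For $n=L$ this is an equality, because $P_L(u)=\det(u-A)^m$. Note also that \eqref{eq:claim} is equivalent to the same inequality for $\Theta_bP_n$ and $\Theta_bF_n$, since both sides acquire the factor $|u|^{2n}$ and are continuous.

Assume \eqref{eq:claim} for some $n\ge2$, and let $b=b_n$. By \eqref{eq:Prec} and Cauchy's estimate,
\[
|\Theta_bP_{n-1}(u)|^{2/m}\le\binom{nm}m^{-2/m}C_n\,\inf_{r>0}\frac1{r^2}\max_{|w|=r}(\Theta_bF_n)(u+w,\bar u+\bar w).
\]
By Lemma \ref{lem:stable} we may apply Lemma \ref{lem:step} to $\Theta_bF_n$. Together with Lemma \ref{lem:rec}, it bounds the right side by $C_{n-1}(\Theta_bF_{n-1})(u,\bar u)$ for $u\notin\R$. By continuity, \eqref{eq:claim} follows for $n-1$.

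Now take $n=1$ and $u=b_1$. By (F1) we have $P_1(b_1)=\chi_m(z)$, where
\[
\chi_m:=P_N\boxplus_{Nm}\det(\,\cdot-B)^m.
\]
By \eqref{eq:Prec}, $P_N$ is the derivative of order $(L-N)m$ of $\det(\,\cdot-A)^m$, normalized to be monic. So $\chi_m$ does not depend on $z$ and is real-rooted. By (F2) and (F3) its root distribution $\rho_m$ converges to $\mu\boxplus\mu_B$. We have shown that
\[
e^{2NU_{\rho_m}(z)}=|\chi_m(z)|^{2/m}\le C_1Q(z)\qquad\forall z\in\R.
\]
By Stirling's formula $\binom{km}m^{1/m}\to1/\epsilon_k$. Since $\kappa_1=1$, this gives $C_1\to1/\kappa_L$ as $m\to\infty$. Lemma \ref{lem:limit} completes the proof.
\end{proof}

\section{Upper bound for the second moment (Proof of Theorem \ref{thm:upper})}\label{sec:upper}

The group $SL_2(\C)$ acts irreducibly on $\mathcal P_N$ by M\"obius substitutions. The Bombieri norm of $f(u)=\sum_kf_ku^k$ is the $SU(2)$-invariant Hilbert norm given by
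\begin{equation}\label{eq:Bombieri}
\|f\|^2:=\sum_{k=0}^N\binom Nk^{-1}|f_k|^2=(N+1)\int_\C\frac{|f(w)|^2}{(1+|w|^2)^N}\,\sigma(dw).
\end{equation}
Here $\sigma$ is the uniform probability measure on the Riemann sphere, with density $\pi^{-1}(1+|w|^2)^{-2}$.

\begin{lemma}\label{lem:CS}
Let $A,B$ have size $N$ and characteristic polynomials $p,q$. Then
\[
\E\det(B-VAV^*)^2\le(N+1)^c\,\|p\|^2\|q\|^2.
\]
\end{lemma}

\begin{proof}
Let $\mathcal S\subset\mathcal P_N\otimes\mathcal P_N$ be the space of symmetric polynomials. It is spanned by the $p\otimes p$ with $p$ monic of degree $N$ and real-rooted. By Lemma \ref{lem:rec}, for fixed $B$ the left side is a linear function of $p\otimes p$. By symmetry, for fixed $A$ it is a linear function of $q\otimes q$. So it equals $\mathcal B_c(p\otimes p,q\otimes q)$ for a unique bilinear form $\mathcal B_c$ on $\mathcal S$.

Expansion in principal minors gives
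\[
\E\det(B-VAV^*)=[p,q]:=\sum_k(-1)^k\binom Nk^{-1}p_kq_{N-k}.
\]
Let $\mathcal B_0$ be the restriction to $\mathcal S$ of the tensor square of $[\cdot,\cdot]$. By the Cauchy-Schwarz inequality, $|\mathcal B_0(F,F')|\le\|F\|\|F'\|$ for the tensor product norm.

Both $\mathcal B_c$ and $\mathcal B_0$ are invariant under real translations. They are also invariant under $f(u)\mapsto u^Nf(-1/u)$, because $M^{-1}-B^{-1}=B^{-1}(B-M)M^{-1}$ for invertible $M=VAV^*$ and $B$. These maps generate $SL_2(\R)$, so both forms are $SL_2(\C)$-invariant.

By the Clebsch-Gordan rule, $\mathcal S$ is the orthogonal sum of irreducible representations $\mathcal S_j$, $0\le j\le N/2$. Here $\mathcal S_j$ has dimension $2N-4j+1$ and contains $(u-v)^{2j}$. By Schur's lemma both forms vanish on $\mathcal S_i\times\mathcal S_j$ for $i\ne j$, and $\mathcal B_c=\gamma_j\mathcal B_0$ on $\mathcal S_j$ for some number $\gamma_j$. It therefore suffices to show that $|\gamma_j|\le(N+1)^c$.

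Take $B=\diag(0_{N-j},bI_j)$, divide by $b^{2j}$ and let $b\to\infty$. The second moment tends to $\E\det(M_{N-j})^2$. By Lemma \ref{lem:rec} and linearity,
\[
\mathcal B_c\big(F,(uv)^{N-j}\big)=(T_{N-j+1}\cdots T_NF)(0,0)\qquad\forall F\in\mathcal S.
\]
By the first identity of that lemma, the same holds for $\mathcal B_0$ if we put $c=0$ in \eqref{eq:T}. Now choose $F=(u-v)^{2j}$ and use
\[
T_n(u-v)^{2i}=-\frac{2i(2i-1+2c)}{n(n+c)}\,(u-v)^{2i-2}.
\]
This yields
\[
\gamma_j=\prod_{i=1}^j\frac{2i-1+2c}{2i-1}\ \prod_{n=N-j+1}^N\frac n{n+c}.
\]
The first product equals $2j+1$ for $c=1$ and $(2j+1)(2j+3)/3$ for $c=2$. Hence $0<\gamma_j\le(2j+1)^c\le(N+1)^c$.
\end{proof}

Bounding the integrand in \eqref{eq:Bombieri} by its supremum costs a factor $N+1$. For real-rooted polynomials the cost is only of order $\sqrt N$.

\begin{lemma}\label{lem:norm}
Let $p$ be monic of degree $N$ with real roots, and suppose that $|p(w)|^2\le K^N(1+|w|^2)^N$ on $\C$. Then $\|p\|^2\le2(N+1)\sqrt{\pi/N}\,K^N$.
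\end{lemma}

\begin{proof}
Let $\xi(w):=(|w|^2-1,\,2\Re w)/(1+|w|^2)$. This is the projection of the Riemann sphere onto the closed unit disc of $\R^2$. For each root $\lambda_i$ of $p$, the vector $v_i:=\xi(\lambda_i)$ has unit length, and
\[
\frac{|w-\lambda_i|^2}{1+|w|^2}=\frac{1+\lambda_i^2}2\,\big(1-v_i\cdot\xi(w)\big).
\]
So the integrand in \eqref{eq:Bombieri} equals $e^{\psi(\xi(w))}$, where $\psi(\xi)=\text{const}+\sum_i\log(1-v_i\cdot\xi)$.

The $2\times2$ matrix $\sum_iv_iv_i^T$ has trace $N$, so it has a unit eigenvector $v$ with eigenvalue at least $N/2$. Wherever $\psi$ is finite on the disc,
\[
\nabla^2\psi(\xi)=-\sum_i\frac{v_iv_i^T}{(1-v_i\cdot\xi)^2}\preceq-\frac N8\,vv^T.
\]
Let $\xi^*$ maximize $\psi$ on the disc. Then $\psi(\xi)\le N\log K-\frac N{16}(v\cdot(\xi-\xi^*))^2$. By Archimedes' theorem, $v\cdot\xi(w)$ is uniform on $[-1,1]$ under $\sigma$. The integral in \eqref{eq:Bombieri} is thus at most $\frac12K^N\int_\R e^{-Nx^2/16}dx=2\sqrt{\pi/N}\,K^N$.
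\end{proof}

The next lemma supplies the coordinates in which these two bounds are applied.

\begin{lemma}\label{lem:major}
Let $\mu_1,\mu_2$ be compactly supported probability measures on $\R$, $z\in\R$ and $\eta>0$. There are $a_1,a_2\in\R$ and $t,K_1,K_2>0$ such that $a_1+a_2=z$, $K_1K_2t^2=\exp(2U_{\mu_1\boxplus\mu_2}(z+i\eta))$, and
\begin{equation}\label{eq:major}
e^{2U_{\mu_j}(w)}\le K_j\big(|w-a_j|^2+t^2\big)\qquad\forall w\in\C,\ j=1,2.
\end{equation}
\end{lemma}

\begin{proof}
Evaluate $\omega_j,G,\theta_j$ at $\zeta=z+i\eta$, and put
\[
\alpha_j:=\omega_j+\frac{\theta_j}G,\qquad a_j:=\Re\alpha_j,\qquad t^2:=\frac{\theta_1\theta_2}{|G|^2},\qquad K_j:=\frac{|G|^2}{\theta_j}\,e^{2U_{\mu_j}(\omega_j)}.
\]
The two identities follow from \eqref{eq:sub} and \eqref{eq:Usub}. By Jensen's inequality and \eqref{eq:var},
\begin{align*}
e^{2U_{\mu_j}(w)-2U_{\mu_j}(\omega_j)}
&\le\int\Big|1-\frac{w-\omega_j}{\lambda-\omega_j}\Big|^2\mu_j(d\lambda)\\
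&\le1-2\Re\big(G\,(w-\omega_j)\big)+\frac{|G|^2}{\theta_j}|w-\omega_j|^2
=\frac{|G|^2}{\theta_j}\big(|w-\alpha_j|^2+t^2\big).
\end{align*}
This is \eqref{eq:major} with $\alpha_j$ in place of $a_j$. Both sides of \eqref{eq:major} are unchanged under $w\mapsto\bar w$, so we may assume that $\Im w\,\Im\alpha_j\ge0$. Then $U_{\mu_j}(w)\le U_{\mu_j}(w+i\Im\alpha_j)$, and the bound just proved at the point $w+i\Im\alpha_j$ gives \eqref{eq:major}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:major} to $\mu_A,\mu_B$. Put $\tilde A:=(A-a_1)/t$ and $\tilde B:=(a_2-B)/t$, so that $D(z)=t^N\det(\tilde B-V\tilde AV^*)$. By \eqref{eq:major}, the characteristic polynomials of $\tilde A$ and $\tilde B$ satisfy the hypothesis of Lemma \ref{lem:norm} with $K=K_1$ and $K=K_2$ respectively. By Lemma \ref{lem:CS},
\[
\E D(z)^2\le(N+1)^c\,\frac{4\pi(N+1)^2}N\,(K_1K_2t^2)^N\le8\pi(N+1)^{1+c}\,e^{2NU_{\mu_A\boxplus\mu_B}(z+i\eta)}.
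\]
Let $\eta\downarrow0$ and use monotone convergence.
\end{proof}

\section{The first absolute moment (Proof of Theorem \ref{thm:abs})}\label{sec:abs}

It remains to bound the fourth moment. We use fermionic coherent states, as in the colour-flavour transformation \cite{Zir}. The last step of the next proof is a matrix version of an AM-GM estimate that is known for elementary symmetric polynomials of centred vectors, see e.g.\ \cite{HN}.

\begin{lemma}\label{lem:moments}
Let $X,Y$ be complex diagonal $N\times N$ matrices with $\operatorname{Tr}X=\operatorname{Tr}Y=0$, $\operatorname{Tr}X^*X\le N$ and $\operatorname{Tr}Y^*Y\le N$. In both cases, for every integer $k\ge1$,
\[
\big|\E\det(1-VXV^*Y)^k\big|\le(N+1)^{k(2k-1)}.
\]
\end{lemma}

\begin{proof}
In the exterior algebra $\bigwedge(\C^N\otimes\C^{2k})$, with generators $e_{i,a}$, associate to an $N\times N$ matrix $S$ the vector
\[
\Phi_S:=\exp\Big(\sum_{a=1}^k\sum_{i,j}S_{ij}\,e_{i,a}\wedge e_{j,a+k}\Big).
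\]
By the Cauchy-Binet formula, $\langle\Phi_S,\Phi_{S'}\rangle=\det(1+S^*S')^k$. Let a unitary $V$ act as $V$ on the first $k$ copies of $\C^N$ and as $\bar V$ on the others. This sends $\Phi_S$ to $\Phi_{VSV^*}$. The Haar average $\Pi$ of the action is the orthogonal projection onto the invariant vectors, so
\[
\big|\E\det(1-VXV^*Y)^k\big|=|\langle\Phi_{-Y^*},\Pi\Phi_X\rangle|\le\|\Pi\Phi_{-Y^*}\|\,\|\Pi\Phi_X\|.
\]
Unitary invariants are orthogonal invariants, and $-Y^*$ satisfies the same assumptions as $X$. It thus suffices to prove $\|\Pi\Phi_X\|^2\le(N+1)^{k(2k-1)}$ for the group $O(N)$.

We use the following classical facts from skew duality, see \cite{How}. For a complex antisymmetric $2k\times2k$ matrix $Z$, let $\phi_Z:=\exp(\sum_{a<b}Z_{ab}\,e_a\wedge e_b)$, a vector in the half-spin representation $\bigwedge^{\rm even}\C^{2k}$ of ${\rm Spin}(4k)$.
\begin{enumerate}[label=(\roman*)]
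\item $\langle\phi_Z,\phi_{Z'}\rangle^2=\det(1+Z^*Z')$.
\item The lines $\C\phi_Z$ form a dense subset of the orbit of the highest weight line.
\item The algebra $\mathcal H$ of $O(N)$-invariants is generated by the elements $\sum_ie_{i,a}\wedge e_{i,b}$. It is therefore spanned by the vectors $\phi_Z^{\otimes N}$, with one tensor factor for each index $i$.
\end{enumerate}
By (ii) and (iii), $\mathcal H$ is the irreducible representation whose highest weight is $N$ times the half-spin weight. Weyl's formula gives
\[
\dim\mathcal H=\prod_{0\le a<b<2k}\frac{N+a+b}{a+b}\le(N+1)^{k(2k-1)}.
\]
Write $X=\diag(x_i)$. Then $\Phi_X=\bigotimes_i\phi_{x_iE}$, where $E=\left(\begin{smallmatrix}0&I_k\\-I_k&0\end{smallmatrix}\right)$. By Schur orthogonality, $\Pi$ is $\dim\mathcal H$ times the average of the projections onto the lines of the highest weight orbit in $\mathcal H$. Hence
\[
\|\Pi\Phi_X\|^2\le\dim\mathcal H\cdot\sup_Z\frac{|\langle\phi_Z^{\otimes N},\Phi_X\rangle|^2}{\|\phi_Z\|^{2N}}
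=\dim\mathcal H\cdot\sup_Z\frac{\prod_i|\det(1+x_iZ^*E)|}{\det(1+Z^*Z)^{N/2}}.
\]
The assumptions on $X$ give $\frac1N\sum_i(1+x_iZ^*E)(1+x_iZ^*E)^*\preceq1+Z^*Z$. By concavity of $\log\det$, the supremum is at most one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:abs}]
The upper bound follows from Theorem \ref{thm:upper} and the Cauchy-Schwarz inequality.

For the lower bound take $A,B$ diagonal, and abbreviate $U:=U_{\mu_A\boxplus\mu_B}$. Evaluate $\omega_j,G,\theta_j$ for the pair $\mu_A,\mu_B$ at $\zeta=z+i\eta$. We use a factorization of the kind employed by Haagerup and Larsen \cite{HL}. Set
\[
X:=\sqrt{\theta_1/\theta_2}\,\big(1-G^{-1}(A-\omega_1)^{-1}\big),\qquad
Y:=\sqrt{\theta_2/\theta_1}\,\big(1-G^{-1}(B-\omega_2)^{-1}\big).
\]
By \eqref{eq:sub} and \eqref{eq:var} these matrices satisfy the assumptions of Lemma \ref{lem:moments}, and
\[
VAV^*+B-\zeta=G\,(VAV^*-\omega_1)\,(1-VXV^*Y)\,(B-\omega_2).
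\]
So $D(\zeta)$ equals $\det(1-VXV^*Y)$ times a deterministic number, which has modulus $e^{NU(\zeta)}$ by \eqref{eq:Usub}. Apply Lemma \ref{lem:moments} with $k=4$ and let $\eta\downarrow0$. This gives
\[
\E D(z)^4\le(N+1)^{28}\,e^{4NU(z)}.
\]
We may assume that $U(z)>-\infty$. By H\"older's inequality and Theorem \ref{thm:lower},
\[
\E|D(z)|\ge\frac{(\E D(z)^2)^{3/2}}{(\E D(z)^4)^{1/2}}\ge\Big(\frac2e\Big)^{3/2}(N+1)^{-14}\,e^{NU(z)}.
\]
Since $(2/e)^{3/2}>1/2$, the theorem follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGP} O. Arizmendi, J. Garza-Vargas, D. Perales, \emph{Finite free cumulants: multiplicative convolutions, genus expansion and infinitesimal distributions}, Trans. Amer. Math. Soc. 376 (2023).

\bibitem{AJ} O. Arizmendi, S. G. G. Johnston, \emph{Free probability via entropic optimal transport}, arXiv:2309.12196.

\bibitem{AP} O. Arizmendi, D. Perales, \emph{Cumulants for finite free convolution}, J. Combin. Theory Ser. A 155 (2018).

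\bibitem{BB} S. T. Belinschi, H. Bercovici, \emph{A new approach to subordination results in free probability}, J. Anal. Math. 101 (2007).

\bibitem{BCG24} D. Belius, F. Concetti, G. Genovese, \emph{On the determinant in Bray-Moore's TAP complexity formula}, arXiv:2401.08529.

\bibitem{BCG25} D. Belius, F. Concetti, G. Genovese, \emph{Variational formula for the logarithmic potential of free additive convolutions}, arXiv preprint (2025).

\bibitem{BBM} G. Ben Arous, P. Bourgade, B. McKenna, \emph{Exponential growth of random determinants beyond invariance}, Probab. Math. Phys. 3 (2022), arXiv:2105.05000.

\bibitem{Csi} P. Csikv\'ari, \emph{Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems}, J. Eur. Math. Soc. 19 (2017).

\bibitem{FMM} Z. Fan, S. Mei, A. Montanari, \emph{TAP free energy, spin glasses and variational inference}, Ann. Probab. 49 (2021).

\bibitem{Gar} L. G\aa rding, \emph{An inequality for hyperbolic polynomials}, J. Math. Mech. 8 (1959).

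\bibitem{Gur} L. Gurvits, \emph{Van der Waerden/Schrijver-Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all}, Electron. J. Combin. 15 (2008).

\bibitem{HL} U. Haagerup, F. Larsen, \emph{Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras}, J. Funct. Anal. 176 (2000).

\bibitem{HN} Y. Han, J. Niles-Weed, \emph{Approximate independence of permutation mixtures}, arXiv preprint (2024).

\bibitem{HK} J. Hoskins, Z. Kabluchko, \emph{Dynamics of zeroes under repeated differentiation}, Exp. Math. 32 (2023).

\bibitem{How} R. Howe, \emph{Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond}, The Schur Lectures (1992), Israel Math. Conf. Proc. 8 (1995).

\bibitem{LS} E. H. Lieb, A. D. Sokal, \emph{A general Lee-Yang theorem for one-component and multicomponent ferromagnets}, Comm. Math. Phys. 80 (1981).

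\bibitem{MSS} A. W. Marcus, D. A. Spielman, N. Srivastava, \emph{Finite free convolutions of polynomials}, Probab. Theory Related Fields 182 (2022).

\bibitem{Rou} A. Rouault, \emph{Asymptotic behavior of random determinants in the Laguerre, Gram and Jacobi ensembles}, ALEA 3 (2007).

\bibitem{Zir} M. R. Zirnbauer, \emph{Supersymmetry for systems with unitary disorder: circular ensembles}, J. Phys. A 29 (1996).

\end{thebibliography}

\end{document}
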